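# What complete conditional type structures predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type structure is *complete* if every conditional belief about the co-player's strategies and types is held by some type. We determine what rationality and common strong belief in rationality (RCSBR) can predict in such a structure. We consider two-player games with Souslin strategy spaces, countably many Borel conditioning events and Borel best-reply relations. Unless every strategy is always optimal, the predictions of complete Souslin structures are exactly the Souslin fixed points of an explicit best-reply operator, and terminal structures give the largest one. In finite static games, the fixed points are the tight curb sets and the empty set. In finite games whose players condition on the terminal history, a complete structure yields either no outcome or all strongly rationalizable outcomes. For finite game forms, we also characterize the solution concepts that a single complete structure can generate as payoffs vary. With non-clopen conditioning events, the prediction of the canonical structure can be empty or non-Borel.

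## 1 Introduction

The epistemic analysis of sequential games describes hierarchies of conditional beliefs by means of *type structures* (Battigalli and Siniscalchi 1999). The choice of structure matters for forward induction, because a player who rationalizes a surprising move can use only the explanations that the structure contains. It is therefore usual to require *completeness* (Brandenburger 2003): every conditional belief about the co-player is held by some type. If the game is finite and the structure is complete, compact and continuous, then RCSBR characterizes strong, or extensive-form, rationalizability (Pearce 1984; Battigalli and Siniscalchi 2002).

The topological hypotheses are substantive. With them, a complete structure is *terminal*: it generates all hierarchies (Friedenberg 2010; De Vito 2023). Without them, it may have no state of rationality and common belief in rationality (Friedenberg and Keisler 2021). Nor can they always be imposed. De Vito (2023) points out that complete, compact and continuous structures may not exist when conditioning events are not clopen.

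This leads to the following question: What exactly can RCSBR predict in a complete structure?

Call a conditioning event *persistent* if no finite step of strong rationalizability rules it out. Call a pair of Souslin sets of strongly rationalizable strategies *tight* if each set consists of exactly the best replies to those beliefs that strongly believe every step and are certain of the other set at every persistent event. Our main result (Theorem 1) concerns two-player games with Souslin strategy spaces, countably many Borel conditioning events and Borel best-reply relations. Suppose that some strategy is suboptimal under some belief. Then:

(i) the prediction of RCSBR in any complete Souslin structure is tight;

(ii) every tight pair is the prediction of a complete Souslin structure, which can be taken non-redundant and with belief maps that are homeomorphisms;

(iii) terminal structures predict the largest tight pair.

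For finite games, (i) holds for all complete structures, and the structure in (ii) can be taken Polish.

The theorem has three consequences. First, in finite static games, completeness supports every tight curb set (Basu and Weibull 1991). For example, any strict equilibrium is the unique prediction of some complete structure.

Second, conditioning removes much of this freedom. If the players of a finite game condition on the terminal history, then any complete structure in which RCSBR is possible predicts exactly the strongly rationalizable outcomes. For outcomes, non-emptiness of RCSBR can thus replace compactness and continuity in Battigalli and Siniscalchi's theorem.

Third, Battigalli and Tebaldi (2019) ask whether the characterization of strong rationalizability survives without clopen conditioning events, and De Vito (2023) suggests his canonical structure for this purpose. Within the class above, it survives at every finite order, but it can fail in the limit. A threshold signal is enough to make the prediction empty, or non-Borel (Proposition 2).

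The structure in (ii) depends on the payoffs. Theorem 2 removes this dependence for finite game forms: a solution concept is generated by one complete structure if and only if it has tight values and satisfies a monotonicity condition on first-order beliefs. In static games there is a smallest such concept with non-empty values. It selects the smallest curb set that contains all minimal prep sets (Voorneveld 2004).

Our method is to delete hierarchies from the canonical structure. Suppose that a hierarchy supports, under RCSBR, a strategy outside a given tight pair. Then it must give positive probability to hierarchies with the same defect. This allows us to delete them all, together with every hierarchy that refers to them, without losing completeness.

**Related literature.** Friedenberg (2010) and De Vito (2023) give sufficient conditions for complete structures to be terminal or finitely terminal. We use De Vito's canonical structure throughout, and Proposition 1 identifies the sets of hierarchies that complete Souslin structures generate. The possibility of an empty prediction in finite static games is due to Friedenberg and Keisler (2021). Catonini and De Vito (2023, Theorem 5) obtain an analogue for cautious belief. Keisler and Lee (2023) show that rationality and common assumption of rationality is possible in complete lexicographic structures, and that it implies iterated admissibility there.

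Battigalli and Friedenberg (2012) characterize RCSBR in finite games across all type structures, complete or not. Asheim, Voorneveld and Weibull (2016) relate curb sets to robust subsets of types within a given structure. Here the epistemic condition is fixed and the complete structure varies.

Some ingredients are borrowed. The finite-order part of Lemma 3 adapts the argument of Battigalli and Siniscalchi (2002) and Battigalli and Tebaldi (2019). For static games on Polish spaces, part (iii) above is due to Arieli (2010) and Zoble (2026). Using strategies as types goes back to Brandenburger and Dekel (1987), and Zoble's Type Lift Lemma is a measurable version of that device.

**Structure of the paper.** Sections 2 and 3 collect mathematical background. Section 4 introduces type structures and a way of constructing complete ones. Section 5 states and proves the main results. Section 6 discusses non-clopen conditioning events and the scope of the results. Two proofs are in the appendices.

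## 2 Preliminaries

All spaces are metrizable and carry their Borel $\sigma$-algebras. We let $\Delta(X)$ be the set of Borel probability measures on $X$ with the weak topology, and we identify measures with their completions. A measure is **carried by** an arbitrary set $Y\subseteq X$ if every Borel superset of $Y$ has measure one. A **Souslin** space is a continuous image of a Polish space. The empty set counts as Souslin.

We use four standard facts (Kechris 1995; Bogachev 2007, Chapters 6–8).

**Fact 1.** *Within Souslin spaces, the Souslin sets include the Borel sets and are universally measurable. They are preserved by countable unions, intersections and products, and by Borel images and preimages.*

**Fact 2** (Jankov–von Neumann). *If $X$, $Y$ and $W\subseteq X\times Y$ are Souslin, then some universally measurable map $\operatorname{proj}_XW\to Y$ has its graph in $W$.*

**Fact 3.** *If $Y$ is any subspace of a separable space $X$, inclusion induces a homeomorphism from $\Delta(Y)$ onto the set of measures in $\Delta(X)$ carried by $Y$. If $Y$ is Souslin or Polish, so is $\Delta(Y)$.*

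**Fact 4.** *The maps $\mu\mapsto\mu(E)$, for Borel $E\subseteq X$, are Borel. If $X$ is separable, they generate the Borel $\sigma$-algebra of $\Delta(X)$.*

## 3 Conditional probability systems

Let $X$ be a Souslin space, and let $\mathcal B$ be a countable family of non-empty Borel subsets of $X$ with $X\in\mathcal B$.

**Definition 1.** A **conditional probability system** (CPS) is an array $\mu=(\mu(\cdot|B))_{B\in\mathcal B}\in\Delta(X)^{\mathcal B}$ such that $\mu(B|B)=1$ for all $B$, and
$$\mu(E\cap B|C)=\mu(E|B)\,\mu(B|C)$$
for all Borel $E$ and all $B\subseteq C$ in $\mathcal B$.

The displayed identity is the **chain rule**. The space $\Delta^{\mathcal B}(X)$ of CPSs is Souslin (De Vito 2023, Lemma 1). On a product $X\times Y$ we condition on the cylinders $B\times Y$, which we also denote by $B$. The resulting space of CPSs is $\Delta^{\mathcal B}(X\times Y)$.

A CPS **strongly believes** a universally measurable set $E$ if $E\neq\emptyset$ and $\mu(E|B)=1$ for every $B$ that meets $E$.

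**Lemma 1.** *(i) For each $x\in X$ there is a CPS with $\mu(\{x\}|X)=1$.*

*(ii) Let $g:X\to Y$ be universally measurable, with $Y$ separable or $X$ finite. For $\mu\in\Delta^{\mathcal B}(X)$, the images of the measures $\mu(\cdot|B)$ under $x\mapsto(x,g(x))$ form a CPS $\mu\otimes g$ with marginal $\mu$. If $g$ is Borel and $Y$ is separable, then $\mu\mapsto\mu\otimes g$ is Borel.*

**Proof.** For (i), take a sequence that starts at $x$ and meets every $B\in\mathcal B$. Let $\mu(\cdot|B)$ be the point mass at its first term in $B$. If $B\subseteq C$ and the first term in $C$ lies in $B$, the two point masses agree. Otherwise both sides of the chain rule vanish.

For (ii), the chain rule is an identity between Borel measures, so it extends to universally measurable sets. Apply it to the sets $\{x:(x,g(x))\in E\}$. The last assertion follows from Fact 4. ∎

## 4 Type structures and hierarchies of conditional beliefs

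There are two players, $a$ and $b$. When $i$ is one of them, $j$ is the other. We fix:

- disjoint non-empty Souslin spaces $S_a$ and $S_b$ of **strategies**;
- for each $i$, a countable family $\mathcal B_i$ of non-empty Borel subsets of $S_j$, with $S_j\in\mathcal B_i$.

Under incomplete information, a strategy consists of an information type and a plan. A symbol without a player index denotes a pair, and operations on pairs are componentwise.

### 4.1 Type structures

**Definition 2.** A **type structure** $\mathcal T$ consists of non-empty metrizable spaces $T_i$ and Borel belief maps $\beta_i:T_i\to\Delta^{\mathcal B_i}(S_j\times T_j)$. It is **complete** if both belief maps are onto. It is **Souslin**, or **Polish**, if both type sets are.

We write $\beta_i^1(t_i)$ for the marginal of $\beta_i(t_i)$ on $S_j$. A **type morphism** from $\mathcal T$ to $\mathcal T'$ is a pair of Borel maps $f_i:T_i\to T_i'$ such that $\beta_i'(f_i(t_i))$ is the image of $\beta_i(t_i)$ under $(\mathrm{Id},f_j)$. Type morphisms preserve hierarchies, by the usual induction on the order of beliefs (cf. Heifetz and Samet 1998).

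We rely on the following results of De Vito (2023, Propositions 1–2 and Remarks 2–5).

- The collectively coherent hierarchies form Souslin spaces $H_i$. These are compact when $S_a$ and $S_b$ are finite.
- The spaces $H_i$ are the type sets of a **canonical structure** $\mathcal T^c$, whose belief maps $\beta_i^c$ are homeomorphisms onto $\Delta^{\mathcal B_i}(S_j\times H_j)$.
- The hierarchy maps $h_i:T_i\to H_i$ of any structure form a type morphism into $\mathcal T^c$. For $\mathcal T^c$ itself they are the identity.
- A structure is **terminal** if and only if both maps $h_i$ are onto.

To obtain our setting from his, take the topological sum of $S_a$ and $S_b$ as the common space of primitive uncertainty. A structure is **non-redundant** if both maps $h_i$ are injective.

### 4.2 The hierarchies of complete structures

For any $A_j\subseteq H_j$, let
$$\mathbb F_i(A_j):=\{t_i\in H_i:\ \beta_i^c(t_i)(\cdot|B)\text{ is carried by }S_j\times A_j\text{ for all }B\in\mathcal B_i\}.$$
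This defines a monotone operator $\mathbb F$ on pairs. A pair $A$ is **belief-closed** if $A\subseteq\mathbb F(A)$, and **inductive** if $\mathbb F(A)\subseteq A$. The pair $h(T)$ of hierarchies of any structure is belief-closed, because $h$ is a type morphism.

All our complete structures come from the next lemma, whose proof begins with the Knaster–Tarski argument.

**Lemma 2.** *Let $D$ be an inductive pair that contains a non-empty belief-closed pair. Then $D$ contains a largest belief-closed pair $A$. The sets $A_i$ are the type sets of a complete structure $\mathcal T(D)$ whose belief maps are homeomorphisms and whose hierarchy maps are the inclusions.*

*If $D$ is Souslin, so is $\mathcal T(D)$. If the strategy sets are finite and each $D_i$ is a $G_\delta$ set, then $\mathcal T(D)$ is Polish.*

**Proof.** Let $A$ be the union of all belief-closed pairs in $D$. By monotonicity, $A$ is belief-closed, and hence so is $\mathbb F(A)$. Since $\mathbb F(A)\subseteq\mathbb F(D)\subseteq D$, maximality gives $\mathbb F(A)=A$.

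Thus $\beta_i^c$ maps $A_i$ onto the set of CPSs whose components are carried by $S_j\times A_j$. By Fact 3, that set is a homeomorphic copy of $\Delta^{\mathcal B_i}(S_j\times A_j)$. This defines the belief maps, and the inclusions form a type morphism into $\mathcal T^c$.

Let $D$ be Souslin. By Facts 1 and 3, the pairs $\mathbb F^n(D)$ are Souslin. They decrease and contain $A$. Their intersection is belief-closed by countable additivity, so it equals $A$. For finite strategy sets, the same argument works with $G_\delta$ sets, which are the Polish subspaces of the compact spaces $H_i$. ∎

**Proposition 1.** *(i) A pair $A$ is the pair of hierarchies of a complete Souslin structure if and only if it is non-empty, Souslin and satisfies $A=\mathbb F(A)$.*

*(ii) The hierarchies of any non-terminal structure are all generated by some complete Souslin structure that is still non-terminal.*

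**Proof.** Part (i): Sufficiency is Lemma 2 with $D=A$. Conversely, let $\mathcal T$ be complete and Souslin. Then $A:=h(T)$ is Souslin and belief-closed. Let $x\in\mathbb F_i(A_j)$. Since $h_j:T_j\to A_j$ is a Borel surjection of Souslin spaces, every CPS on $S_j\times A_j$ is the image of a CPS on $S_j\times T_j$ (De Vito 2023, Lemma 3). By completeness, $\beta_i^c(x)$ is therefore the image of some $\beta_i(t_i)$. So $\beta_i^c(x)=\beta_i^c(h_i(t_i))$, and $x\in A_i$.

Part (ii): Suppose that $y\in H_a\setminus h_a(T_a)$. Add to $\mathcal T^c$ one isolated type for each player, with arbitrary first-order beliefs. At every conditioning event, and independently of strategies, the new type of $a$ is certain of the new type of $b$. In the same way, the new type of $b$ gives probability $1/2$ each to $y$ and to the new type of $a$.

Let $x_a$ and $x_b$ be the hierarchies of the new types. As $h(T)$ is belief-closed, $x_b\notin h_b(T_b)$, and hence $x_a\notin h_a(T_a)$. The pair $D_i:=H_i\setminus\{x_i\}$ is inductive, since each $x_i$ gives positive probability to $x_j$. Take $\mathcal T(D)$. ∎

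## 5 Forward induction in complete type structures

**Definition 3.** A **game** is a pair of Borel **best-reply relations** $\rho_i\subseteq S_i\times\Delta^{\mathcal B_i}(S_j)$. It is **trivial** if both relations contain all pairs. It is **finite** if the strategy sets are finite and both relations are closed.

In the usual interpretation, $(s_i,\mu)\in\rho_i$ says that $s_i$ maximizes conditional expected payoff at every information set that it does not preclude. This relation is closed for finite game trees. It is Borel when there are finitely many plans, Souslin sets of information types and bounded Borel payoffs. A game is **static** if $\mathcal B_i=\{S_j\}$ for both $i$.

**Strong rationalizability** starts from $S_i^0:=S_i$. For finite $m\ge1$, let $S_i^m$ be the set of best replies to CPSs that strongly believe $S_j^0,\dots,S_j^{m-1}$. Let $S_i^\infty:=\bigcap_mS_i^m$. These sets decrease, and they are Souslin by Facts 1 and 3.

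In a type structure, let $R_i^0:=S_i\times T_i$. For finite $m\ge 1$, let $R_i^m$ be the set of $(s_i,t_i)$ such that $(s_i,\beta_i^1(t_i))\in\rho_i$ and $\beta_i(t_i)$ strongly believes $R_j^0,\dots,R_j^{m-1}$. The sets $R_i^\infty:=\bigcap_mR_i^m$ represent **RCSBR**. The **prediction** of the structure is the pair of sets $\operatorname{proj}_{S_i}R_i^\infty$.

Define the **rank** of a conditioning event $B\in\mathcal B_i$ by $r(S_j):=\infty$ and, for $B\ne S_j$,
$$r(B):=\sup\{m<\infty:B\cap S_j^m\neq\emptyset\}.$$
The **persistent** events are those of infinite rank. With the convention $\infty-1=\infty$, put
$$m[B]:=\min\{m-1,r(B)\}\quad(1\le m\le\infty),\qquad 0[B]:=0 .$$

**Definition 4.** Let $Q\subseteq S^\infty$ be a Souslin pair. Write $Q^m:=S^m$ for finite $m$, and $Q^\infty:=Q$. A CPS $\mu$ **$m$-justifies** $s_i$, given $Q$, if either $m=0$ or
$$(s_i,\mu)\in\rho_i\quad\text{and}\quad\mu\big(Q_j^{m[B]}\,\big|\,B\big)=1\ \text{ for all }B\in\mathcal B_i. \tag{5.1}$$
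Let $\Phi_i(Q_j)$ be the set of strategies that some CPS $\infty$-justifies. The pair $Q$ is **tight** if $Q_i=\Phi_i(Q_j)$ for both $i$.

In words, an $\infty$-justification is certain of $Q_j$ at each persistent event. At any other event, it is certain of the last step of strong rationalizability compatible with that event. For finite $m$, the strategies that have an $m$-justification are exactly those in $S_i^m$. The empty pair is tight, and every other tight pair has two non-empty components.

Strong belief is not preserved by type morphisms, so we introduce events that are. In any structure, let $P_i^0:=S_i\times T_i$ and, for finite $m\ge1$,
$$(s_i,t_i)\in P_i^m\iff(s_i,\beta_i^1(t_i))\in\rho_i\ \text{ and }\ \beta_i(t_i)\big(P_j^{m[B]}\,\big|\,B\big)=1\text{ for all }B\in\mathcal B_i. \tag{5.2}$$
Let $P_i^\infty:=\bigcap_mP_i^m$.

**Remark 1.** The following properties hold by induction on $m$.

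(a) The sets $P_i^m$ are Borel and decrease with $m$. By countable additivity, (5.2) then holds for $m=\infty$ as well.

(b) If $f$ is a type morphism, then $(s_i,t_i)\in P_i^m$ if and only if $(s_i,f_i(t_i))\in P_i^m$.

(c) If $\operatorname{proj}_{S_i}P_i^m=S_i^m$ for both $i$ and all finite $m$, then $R^m=P^m$ for all $m\le\infty$. Indeed, $P_j^k$ and $S_j^k$ then meet the same conditioning events, so the last condition in (5.2) is strong belief in $P_j^0,\dots,P_j^{m-1}$.

### 5.1 When a pair of strategy sets is a prediction

We can now state the main result.

**Theorem 1.** *Fix a non-trivial game. For a pair of sets $Q_i\subseteq S_i$, the following are equivalent.*

*(i) $Q$ is the prediction of a complete Souslin structure.*

*(ii) $Q$ is the prediction of a complete, non-redundant Souslin structure whose belief maps are homeomorphisms.*

*(iii) $Q$ is tight.*

*There is a largest tight pair, and it is the prediction of every terminal structure. If the game is finite, "Souslin" can be deleted in (i) and replaced by "Polish" in (ii).*

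The proof rests on three lemmas, none of which needs non-triviality. The first gives necessity.

**Lemma 3.** *Let $\mathcal T$ be complete. Suppose that $\mathcal T$ is Souslin or that the strategy sets are finite. Then $\operatorname{proj}_{S_i}P_i^m=S_i^m$ for finite $m$, $R^m=P^m$ for all $m\le\infty$, and the prediction of $\mathcal T$ is tight.*

**Proof.** Let $X_i^m:=\operatorname{proj}_{S_i}P_i^m$, a Souslin set. Fix $1\le m\le\infty$, and suppose that $X^k=S^k$ for all finite $k<m$. We claim that $s_i\in X_i^m$ if and only if some CPS $\mu$ satisfies
$$(s_i,\mu)\in\rho_i\quad\text{and}\quad\mu\big(X_j^{m[B]}\,\big|\,B\big)=1\text{ for all }B. \tag{5.3}$$

If $(s_i,t_i)\in P_i^m$, take $\mu=\beta_i^1(t_i)$. Conversely, let $\mu$ satisfy (5.3). By Fact 2, or directly when $S_j$ is finite, there is a universally measurable $g:S_j\to T_j$ such that

- $(s_j,g(s_j))\in P_j^{m-1}$ for $s_j\in X_j^{m-1}$;
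- $(s_j,g(s_j))\in P_j^k$ for $s_j\in X_j^k\setminus X_j^{k+1}$ and $k<m-1$.

If $m[B]=m-1$, the first property gives $(\mu\otimes g)(P_j^{m[B]}|B)=1$. Otherwise $m[B]=r(B)=:k<m-1$. Then $B$ misses $S_j^{k+1}=X_j^{k+1}$, so $\mu(\cdot|B)$ is concentrated on $X_j^k\setminus X_j^{k+1}$. The second property now gives the same equality. By completeness, $\mu\otimes g=\beta_i(t_i)$ for some $t_i$, and $(s_i,t_i)\in P_i^m$. This proves the claim.

By induction, the claim gives $X^m=S^m$ for finite $m$. Remark 1(c) gives $R^m=P^m$. For $m=\infty$, the claim says that $X^\infty$ is tight. ∎

Next we identify the hierarchies to be kept. In the canonical structure, let
$$C_i:=\{t_i\in H_i:\ \beta_i^c(t_i)\big(P_j^{r(B)}\,\big|\,B\big)=1\text{ for all }B\in\mathcal B_i\}.$$
These are the hierarchies of common strong belief in rationality: $P_i^\infty=P_i^1\cap(S_i\times C_i)$. For a tight pair $Q$, let
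$$D_i(Q):=(H_i\setminus C_i)\ \cup\ \{t_i\in H_i:\ \beta_i^1(t_i)(Q_j|B)=1\text{ for all persistent }B\}.$$

**Lemma 4.** *Let $Q$ be tight.*

*(i) If $(s_i,t_i)\in P_i^\infty$ and $t_i\in D_i(Q)$, then $s_i\in Q_i$.*

*(ii) The pair $D(Q)$ is inductive and Souslin. If the game is finite, each $D_i(Q)$ is a $G_\delta$ set.*

**Proof.** Part (i): Since $t_i\in C_i\cap D_i(Q)$, its first-order belief is certain of $Q_j$ at each persistent event. At any other event $B$ it is certain of $S_j^{r(B)}$, by Lemma 3 applied to $\mathcal T^c$. So it $\infty$-justifies $s_i$, and $s_i\in\Phi_i(Q_j)=Q_i$.

Part (ii): Let $t_i\in\mathbb F_i(D_j(Q))$. If $t_i\notin C_i$, then $t_i\in D_i(Q)$. Suppose that $t_i\in C_i$, and let $B$ be persistent. Then $\beta_i^c(t_i)(\cdot|B)$ gives probability one to $P_j^\infty\cap(S_j\times D_j(Q))$. By part (i), this set lies in $Q_j\times H_j$. So again $t_i\in D_i(Q)$.

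The set $C_i$ is Borel, so $D_i(Q)$ is Souslin by Facts 1 and 3. In a finite game, induction shows that the sets $P_i^m$ are closed in $\mathcal T^c$, and hence so is $C_i$. Then $D_i(Q)$ is the union of an open set and a closed set. ∎

The last lemma turns universally measurable selections into Borel ones. It is proved in Appendix A.

**Lemma 5.** *Let $Q_i\subseteq S_i$ be Souslin. Let $\gamma_i:Q_i\to\Delta^{\mathcal B_i}(S_j)$ and $g_i:S_i\to Y_i$ be universally measurable, with $Y_i$ separable. Fix $s^*\in Q_a\cup Q_b$. There are Borel sets $L_i\subseteq S_i$ with $s^*\in L_a\cup L_b$ such that:*

*(i) $K_i:=L_i\cap Q_i$ is Borel, $\gamma_i$ is Borel on $K_i$, and $g_i$ is Borel on $L_i$;*

*(ii) $\gamma_i(x)(L_j|B)=1$ for all $x\in K_i$ and $B\in\mathcal B_i$.*

**Proof of Theorem 1.** Clearly (ii) implies (i), and (i) implies (iii) by Lemma 3. Let $Q$ be tight. We prove (ii) in three steps.

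*Step 1: a complete structure without RCSBR.* By non-triviality we may assume that $(s_a,\mu_a)\notin\rho_a$ for some $s_a$ and $\mu_a$. By Lemma 1(i), choose $\mu_b$ with $\mu_b(\{s_a\}|S_a)=1$. Consider the structure with one type $t_i$ for each player, whose first-order belief is $\mu_i$.

Type $t_b$ is initially certain of $(s_a,t_a)\notin P_a^1$, so $h_b(t_b)\notin C_b$. Type $t_a$ is initially certain of $t_b$, so $h_a(t_a)\notin C_a$. Hence $D(\emptyset)=H\setminus C$ contains a non-empty belief-closed pair. By Lemmas 2 and 4, $\mathcal T^0:=\mathcal T(D(\emptyset))$ is a complete Souslin structure. Let $A_i^0$ be its type sets.

*Step 2: the upper bound.* Since $D(\emptyset)\subseteq D(Q)$, the structure $\mathcal T(D(Q))$ exists. It has the properties listed in (ii), and it is Polish if the game is finite. By Lemma 3, Remark 1(b) and Lemma 4(i), its prediction is contained in $Q$.

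*Step 3: the lower bound.* Fix $s^*\in Q_a\cup Q_b$. The set of pairs $(s_i,\mu)$ such that $\mu$ $\infty$-justifies $s_i$ is Souslin, and it projects onto $Q_i$. By Fact 2, there is a universally measurable $\gamma_i$ such that $\gamma_i(s_i)$ $\infty$-justifies $s_i$ for all $s_i\in Q_i$.

By Lemma 3 for $\mathcal T^0$ and Fact 2, there is also a universally measurable $g_i:S_i\to A_i^0$ with
$$(s_i,g_i(s_i))\in P_i^k\quad\text{whenever }s_i\in S_i^k\setminus S_i^{k+1}. \tag{5.4}$$

Take $L_i$ and $K_i$ from Lemma 5. Let $T_i^*$ be the topological sum of $K_i$ and $A_i^0$. Define $\tau_i:S_i\to T_i^*$ to be the identity on $K_i$, equal to $g_i$ on $L_i\setminus K_i$, and constant off $L_i$. This map is Borel. Types in $A_i^0$ keep their beliefs from $\mathcal T^0$, and for $x\in K_i$ we set
$$\beta_i^*(x):=\gamma_i(x)\otimes\tau_j .$$
By Lemma 1(ii), this defines a type structure $\mathcal T^*$. The inclusion of $\mathcal T^0$ is a type morphism, so (5.4) holds in $\mathcal T^*$ too.

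We show by induction that $(x,x)\in P_i^m$ for both $i$, all $x\in K_i$ and all finite $m$. The case $m=0$ is clear. Let $m\ge1$. We have $(x,\gamma_i(x))\in\rho_i$, so it remains to check the condition at each $B$.

- If $B$ is persistent, then $\gamma_i(x)(\cdot|B)$ is concentrated on $L_j\cap Q_j=K_j$. There $(s_j,\tau_j(s_j))=(s_j,s_j)\in P_j^{m-1}$, by the inductive hypothesis.
- If $r(B)=k<\infty$, then $\gamma_i(x)(\cdot|B)$ is concentrated on $L_j\cap(S_j^k\setminus S_j^{k+1})$, which is disjoint from $K_j$. There $(s_j,\tau_j(s_j))\in P_j^k\subseteq P_j^{m[B]}$, by (5.4).

Hence $(x,x)\in P_i^\infty$.

All hierarchies of $\mathcal T^*$ lie in $D(Q)$. Those of types in $A_i^0$ lie outside $C_i$, and types in $K_i$ are certain of $Q_j$ at persistent events. These hierarchies form a belief-closed pair, so they are types of $\mathcal T(D(Q))$. By Remark 1(b) and Lemma 3, $s^*$ belongs to the prediction of $\mathcal T(D(Q))$. This proves (ii).

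*The remaining assertions.* The prediction of $\mathcal T^c$ is tight by Lemma 3. It contains the prediction of each $\mathcal T(D(Q))$ by Remark 1(b), so it is the largest tight pair.

In a terminal structure, the sets $P_i^m$ have the same projections as in $\mathcal T^c$ for all $m\le\infty$, again by Remark 1(b). By Remark 1(c), the two predictions coincide. Finally, for finite games Lemma 3 applies to every complete structure. ∎

### 5.2 When completeness is enough

In a finite static game, a non-empty pair $Q$ is a **curb set** if each $Q_i$ contains all best replies to beliefs on $Q_j$. It is a **tight curb set** if each $Q_i$ contains nothing else (Basu and Weibull 1991). A tight curb set survives every step of rationalizability, so these are exactly the non-empty tight pairs. Theorem 1 therefore gives the following.

**Corollary 1.** *In a non-trivial finite static game, the predictions of rationality and common belief in rationality in complete structures are exactly the tight curb sets and the empty pair.*

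Conditioning events restrict the possibilities. In a finite game tree without chance moves, let $S_i(z)$ be the set of strategies of $i$ that allow the terminal history $z$. The profiles that induce $z$ are those in $S_a(z)\times S_b(z)$. Say that the players **condition on the terminal history** if $S_j(z)\in\mathcal B_i$ for all $z$ and both $i$.

**Corollary 2.** *(i) In any game, if a complete Souslin structure has a non-empty prediction $Q$, then $Q_j$ and $S_j^\infty$ meet the same events of $\mathcal B_i$.*

*(ii) In a finite game whose players condition on the terminal history, the prediction of any complete structure is either empty or induces exactly the strongly rationalizable terminal histories.*

**Proof.** In both cases the prediction $Q$ is tight by Lemma 3, so $Q\subseteq S^\infty$. Suppose that $Q$ is non-empty and that $B\in\mathcal B_i$ meets $S_j^\infty$. Then $B$ is persistent. Any $\infty$-justification $\mu$ of an element of $Q_i$ satisfies $\mu(Q_j\cap B|B)=1$, so $B$ meets $Q_j$. For (ii), apply this to $S_a(z)$ and $S_b(z)$. ∎

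To illustrate, a $2\times2$ pure coordination game has four predictions: the empty pair, either strict equilibrium, and the whole game. If the players also hold beliefs after seeing the outcome, only the first and the last remain. A player who sees the other action must then explain it by RCSBR, and this requires that the action be predicted.

### 5.3 When one structure generates a solution concept

Let the strategy sets be finite. Let $\mathcal U$ be any non-empty set of finite games with the given strategies and conditioning events, such as all payoff assignments on a fixed tree. We add $u\in\mathcal U$ to the notation to indicate the game.

A **solution** assigns a pair $Q(u)$ to each $u\in\mathcal U$. A structure **generates** the solution if its prediction is $Q(u)$ in every $u$. For a solution with tight values, justification in $u$ always means justification given $Q(u)$. Every element of $Q_i^m(u)$ then has an $m$-justification.

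**Definition 5.** Let $Q$ be a solution with tight values, and let $u,v\in\mathcal U$. Let $Z$ be a set of triples $(s_i,m,n)$, where $0\le m,n\le\infty$ and $s_i\in Q_i^m(u)$ for some $i$. Call $Z$ a **transfer** from $u$ to $v$ if, whenever $(s_i,m,n)\in Z$, $n\ge1$ and $\mu$ $m$-justifies $s_i$ in $u$:

(a) $(s_i,\mu)\in\rho_i^v$;

(b) $(s_j,m[B]^u,n[B]^v)\in Z$ for all $B$ and $s_j$ with $\mu(\{s_j\}|B)>0$.

The solution is **monotone** if $s_i\in Q_i(v)$ whenever a triple $(s_i,m,\infty)$ belongs to a transfer from some $u$ to $v$.

A triple records that every rationale of order $m$ for $s_i$ in $u$ is a rationale of order $n$ in $v$. The definition mentions only strategies and first-order beliefs. As in Maskin's (1999) condition, a strategy must stay in the solution if the change of payoffs preserves every optimal choice on which its selection rests.

**Theorem 2.** *A solution on $\mathcal U$ is generated by a complete type structure if and only if it has tight values and is monotone. The structure can then be taken non-redundant, with separable type sets and with belief maps that are homeomorphisms.*

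**Proof.** *Necessity.* Let a complete structure generate $Q$. The values are tight by Lemma 3. Let $Z$ be a transfer from $u$ to $v$. We show by induction on finite $k$ that
$$(s_i,m,n)\in Z,\quad k\le n,\quad(s_i,t_i)\in P_i^m(u)\quad\Longrightarrow\quad(s_i,t_i)\in P_i^k(v).$$

This is clear for $k=0$. Let $k\ge1$. By Lemma 3, $\mu:=\beta_i^1(t_i)$ $m$-justifies $s_i$ in $u$. So $(s_i,\mu)\in\rho_i^v$ by (a). Fix $B$. Under $\beta_i(t_i)(\cdot|B)$, almost every $(s_j,t_j)$ lies in $P_j^{m[B]^u}(u)$ and satisfies $\mu(\{s_j\}|B)>0$. We have $k[B]^v<k$ and $k[B]^v\le n[B]^v$. By (b) and the inductive hypothesis, each such pair lies in $P_j^{k[B]^v}(v)$. This completes the induction.

If $(s_i,m,\infty)\in Z$, Lemma 3 provides $t_i$ with $(s_i,t_i)\in P_i^m(u)$. Then $(s_i,t_i)\in P_i^\infty(v)$, so $s_i\in Q_i(v)$.

*Sufficiency.* For each $u$ we build a countable structure $\mathcal T^u$ whose types entertain a dense set of rationales for each strategy they deem possible.

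For $m\le\infty$ and $s_i\in Q_i^m(u)$, choose a countable dense subset $M(s_i,m)$ of the set of $m$-justifications of $s_i$. Choose a strictly positive probability $\kappa(\cdot|s_i,m)$ on it. The types of $i$ are the triples $(s_i,m,\mu)$ with $\mu\in M(s_i,m)$, with the discrete topology. Given $B$, type $(s_i,m,\mu)$ assigns probability
$$\mu(\{s_j\}|B)\cdot\kappa(\mu'|s_j,m[B]^u)$$
to the pair $\big(s_j,(s_j,m[B]^u,\mu')\big)$, for each $s_j$ with $\mu(\{s_j\}|B)>0$. Such an $s_j$ belongs to $Q_j^{m[B]^u}(u)$, so these types exist.

To check the chain rule, let $\ell(s_j):=\sup\{k:s_j\in S_j^k(u)\}$. If $m\ge1$ and $\mu(\{s_j\}|B)>0$, then $m[B]^u\le\ell(s_j)\le r^u(B)$. Hence $m[B]^u=\min\{m-1,\ell(s_j)\}$. So the distribution of types given $s_j$ does not depend on $B$, as is also the case for $m=0$. The chain rule for $\mu$ therefore gives the chain rule for the whole belief.

Since $k\le m$ implies $k[B]^u\le m[B]^u$, induction on $k$ shows that $(s_i,(s_i,m,\mu))\in P_i^k(u)$ for all finite $k\le m$. In particular, in $\mathcal T^u$,
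$$Q_i(u)\subseteq\operatorname{proj}_{S_i}P_i^\infty(u). \tag{5.5}$$

Now fix $v\in\mathcal U$, and continue to work in $\mathcal T^u$. Let $Z$ be the set of triples $(s_i,m,n)$ with $s_i\in Q_i^m(u)$ such that
$$(s_i,(s_i,m,\mu))\in P_i^n(v)\quad\text{for all }\mu\in M(s_i,m).$$
Because $\kappa$ is strictly positive, for every $n'\le\infty$,
$$\beta_i(s_i,m,\mu)\big(P_j^{n'}(v)\,\big|\,B\big)=1\iff(s_j,m[B]^u,n')\in Z\text{ whenever }\mu(\{s_j\}|B)>0. \tag{5.6}$$

Let $(s_i,m,n)\in Z$ with $n\ge1$. By (5.2) and (5.6), conditions (a) and (b) hold for all $\mu\in M(s_i,m)$. Both conditions are closed in $\mu$: the relation $\rho_i^v$ is closed, and (b) says that each $\mu(\cdot|B)$ vanishes outside a fixed set. By density they hold for all $m$-justifications. Thus $Z$ is a transfer.

Suppose that the hierarchy of a type $(s_i,m,\mu)$ lies in $C_i^v$, and let $B$ be persistent in $v$. By (5.6) with $n'=\infty$ and monotonicity, $\mu(Q_j(v)|B)=1$. Therefore all hierarchies of all the structures $\mathcal T^u$ lie in
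$$D:=\bigcap_{v\in\mathcal U}D^v(Q(v)).$$

An intersection of inductive pairs is inductive, so Lemma 2 yields a complete structure $\mathcal T(D)$ with the stated properties. Lemma 3 applies to it because the strategy sets are finite. By Remark 1(b), Lemma 4(i) and (5.5), its prediction in each $u$ is $Q(u)$. ∎

The largest solution generated by a complete structure is that of $\mathcal T^c$. In static games we can also identify the smallest one with non-empty values. A non-empty pair $X$ is a **prep set** if each $X_i$ contains at least one best reply to every belief on $X_j$ (Voorneveld 2004). Let $Q^-(u)$ be the smallest curb set of $u$ that contains all minimal prep sets.

**Corollary 3.** *Let $\mathcal U$ consist of all static expected-payoff games on given finite strategy sets. Some complete structure generates $Q^-$. If a complete structure has a non-empty prediction in every game of $\mathcal U$, then its prediction in each $u$ contains $Q^-(u)$.*

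The proof is in Appendix B. The solution $Q^-$ can be much sharper than rationalizability. Give each player strategies $x,y,z$. Strategy $x$ always pays $1$. Strategies $y$ and $z$ pay $0$ against $x$, and on $\{y,z\}^2$ the game is matching pennies with payoffs $\pm2$. All strategies are rationalizable. A prep set that contains $y$ or $z$ contains every strategy, so $Q^-$ selects only $(x,x)$.

Thus a structure can be complete, be independent of payoffs, and allow rationality and common belief in rationality in every game, without characterizing rationalizability.

## 6 Discussion

**Non-clopen conditioning events.** Lemma 3 shows that the finite steps of strong rationalizability keep their epistemic meaning when conditioning events are merely Borel. By Theorem 1, the canonical structure of a non-trivial game predicts $S^\infty$ if and only if $S^\infty$ is tight. This can fail with threshold signals about payoff types, the kind of example that De Vito (2023, Section 6) uses to motivate his framework.

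**Proposition 2.** *Consider games with compact intervals of information types, two plans per player, continuous payoffs and finitely many conditioning events. Each of the following occurs in some such game.*

*(i) Every information type has a strongly rationalizable plan, but RCSBR is empty in every complete Souslin structure.*

*(ii) The sets $S_i^\infty$ are Borel, but the prediction of the canonical structure is not.*

**Proof.** Part (i): Two firms with qualities $\theta_i\in[-1,1]$ simultaneously choose In or Out. Out pays $0$. In pays $\theta_i$ if the rival stays out, and $\theta_i-\theta_j/2$ if the rival enters. Afterwards each firm observes the rival's action and whether $\theta_j\ge0$. So $\mathcal B_i$ consists of $S_j$ and four disjoint cells.

Let $e$ be the initial expectation of $\theta_j\mathbf 1_{\{j\text{ enters}\}}$. In is optimal if and only if $\theta_i\ge e/2$, and Out is optimal if and only if $\theta_i\le e/2$. At step $m\geq 1$, the possible values of $e$ form the interval $[-2^{1-m},1]$, and by induction
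$$S_i^m=\big([-2^{-m},1]\times\{\text{In}\}\big)\cup\big([-1,\tfrac12]\times\{\text{Out}\}\big).$$
The cell $[-1,0)\times\{\text{In}\}$ is persistent but misses $S_j^\infty$. Hence no strategy has an $\infty$-justification, and the only tight pair is empty. Apply Lemma 3.

Part (ii): Let $\theta_i\in[0,1]$. Each player learns whether $\theta_j>0$ and, if so, chooses In or Out. So $\mathcal B_i$ consists of $S_j$, $\{\theta_j>0\}$ and $\{\theta_j=0\}$.

Let $\mathrm{Tr}$ be the compact zero-dimensional space of trees on $\mathbb N$. Identify $\mathrm{Tr}\times\mathbb N^{<\mathbb N}$ with a closed subset of $(0,1]$, by placing the countably many copies of $\mathrm{Tr}$ in disjoint compact intervals that accumulate only at $0$. Let $G\subseteq[0,1]^2$ consist of the two axes and all pairs
$$\big((V,\sigma),(V,\sigma^\frown n)\big)\quad\text{with }V\in\mathrm{Tr},\ \sigma^\frown n\in V.$$
Off the axes, $G$ is a locally finite union of compact sets, so $G$ is closed. Out pays $0$, and In pays
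$$-\operatorname{dist}\big((\theta_i,\theta_j),G\big)-\theta_i\theta_j\mathbf 1_{\{j\text{ plans Out}\}}.$$

Out is always optimal, so all conditioning events are persistent. In is always optimal for $\theta_i=0$. For $\theta_i>0$, In is optimal exactly when, given $\theta_j>0$, the player is certain that $j$ plans In and that $(\theta_i,\theta_j)\in G$.

Hence, for $\theta>0$, the strategy $(\theta,\text{In})$ lies in $S_i^m$ if and only if $\theta$ starts a $G$-path of length $m$ in $(0,1]$. Each $S_i^m$ is therefore $\sigma$-compact, and $S_i^\infty$ is Borel.

In a tight pair, each positive $\theta$ that plans In has a positive $G$-successor that plans In. So $\theta$ starts an infinite path in $(0,1]$. Conversely, all such strategies, together with $(0,\text{In})$ and all strategies that plan Out, form a tight pair. By Theorem 1, this pair is the canonical prediction. It contains $((V,\emptyset),\text{In})$ if and only if $V$ has an infinite branch. The set of such trees is not Borel (Kechris 1995, Theorem 27.1). ∎

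**What the homeomorphism does not say.** The homeomorphism between $H_i$ and $\Delta^{\mathcal B_i}(S_j\times H_j)$ might suggest that the canonical structure leaves nothing out. By Theorem 1, the homeomorphism alone does not deliver this conclusion, even together with non-redundancy and Polish type sets. In a non-trivial finite game, these three properties allow exactly the same predictions as completeness alone.

**Scope.** We have treated two players, countably many conditioning events and Borel best-reply relations. With uncountably many plans, Borel payoffs need not give a Borel best-reply relation (Zoble 2026), and we do not cover that case. For infinite games, Theorem 1 does not classify the predictions of non-Souslin complete structures. Theorem 2 is proved only for finite games, and we do not claim that its type sets are Souslin.

## Appendix A. Proof for Section 5.1

**Proof of Lemma 5.** Let $\Omega$ be the topological sum of $S_a$ and $S_b$. For each $i$, choose positive weights $(c_B)_{B\in\mathcal B_i}$ with sum one. Define probability measures on $\Omega$ by
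$$p(x,\cdot):=\sum_{B\in\mathcal B_i}c_B\,\gamma_i(x)(\cdot|B)\quad\text{for }x\in Q_i,$$
and $p(x,\cdot):=\delta_x$ for $x\notin Q_a\cup Q_b$. For Borel $E$, the function $p(\cdot,E)$ is universally measurable. Let
$$\lambda_0:=\delta_{s^*},\qquad\lambda_{n+1}(E):=\int p(x,E)\,d\lambda_n(x),\qquad\lambda:=\sum_{n\ge0}2^{-n-1}\lambda_n.$$
If a Borel set $N$ is $\lambda$-null, then $\int p(x,N)\,d\lambda(x)=\sum_n2^{-n-1}\lambda_{n+1}(N)=0$. So $p(x,N)=0$ for $\lambda$-almost every $x$.

A $\lambda$-measurable map into a separable metrizable space is Borel on some Borel set of full measure. Hence there is a Borel set $L^0$ of full measure on which the indicators of the sets $Q_i$ and the maps $\gamma_i$ and $g_i$, where defined, are Borel. Each function $p(\cdot,E)$ is then Borel on $L^0$. Define
$$L^{n+1}:=\{x\in L^n:p(x,L^n)=1\},\qquad L:=\bigcap_nL^n.$$
By induction, these sets are Borel and have full measure. So $L$ contains the atom $s^*$. For $x\in L$ we have $p(x,L)=1$. Since the weights are positive, the sets $L_i:=L\cap S_i$ are as required. ∎

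## Appendix B. Proof for Section 5.3

**Claim B.1.** *If $X$ is a minimal prep set, each $s_i\in X_i$ is a best reply to a belief with support exactly $X_j$.*

**Proof.** This is clear if $X_i=\{s_i\}$. Otherwise, deleting $s_i$ destroys the prep property, although player $j$'s condition still holds. So some belief on $X_j$ has no best reply in $X_i\setminus\{s_i\}$. This is an open condition, so the belief can be taken with support $X_j$. As $X$ is a prep set, $s_i$ is a best reply to it. ∎

**Proof of Corollary 3.** *The values of $Q^-$ are tight.* Let $N^0$ be the union of the minimal prep sets of $u$, and let $N_i^{k+1}$ be the set of best replies to beliefs on $N_j^k$. By Claim B.1, $N^0\subseteq N^1$. So the sequence increases. Its limit is $Q^-(u)$, which is therefore a tight curb set.

*The solution $Q^-$ is monotone.* Let $Z$ be a transfer from $u$ to $v$. Suppose first that $Z$ contains a triple $(s_i,m,\infty)$ with $m$ finite. Repeated use of (b) yields a triple $(s,0,\infty)$ in $Z$. Every belief is a $0$-justification, so (b) puts all triples of this form in $Z$. By (a), $v$ is trivial. Every profile is then a minimal prep set of $v$, and $Q^-(v)$ contains all strategies.

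It remains to show that the sets $E_i:=\{s_i:(s_i,\infty,\infty)\in Z\}$ satisfy $E\subseteq Q^-(v)$. Since $E\subseteq Q^-(u)$, it suffices to prove $E\cap N^k\subseteq Q^-(v)$ by induction on $k$.

For $k=0$, let $X$ be a minimal prep set of $u$ with $X_i\cap E_i\neq\emptyset$ for some $i$. By Claim B.1 and (b), $X_j\subseteq E_j$, and then $X_i\subseteq E_i$. By (a), a strategy in $X$ that is a best reply in $u$ to a belief on $X$ is also a best reply to that belief in $v$.

It follows that $X$ is a prep set of $v$. It contains a minimal one, so $X':=X\cap Q^-(v)$ has non-empty components. Any belief on $X_j'$ has a $u$-best reply in $X_i$. This strategy is also a $v$-best reply, so it lies in $Q_i^-(v)$, because $Q^-(v)$ is a curb set. Thus $X'$ is a prep set of $u$. By minimality, $X=X'\subseteq Q^-(v)$.

For the inductive step, let $s_i\in E_i\cap N_i^{k+1}$ be a $u$-best reply to a belief $\mu$ on $N_j^k$. By (b), $\mu$ is concentrated on $E_j\cap N_j^k\subseteq Q_j^-(v)$. By (a), $s_i$ is a $v$-best reply to $\mu$, so $s_i\in Q_i^-(v)$. Theorem 2 now gives the first assertion.

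*The lower bound.* Let a complete structure generate a solution $Q$ with non-empty values. Let $X$ be a minimal prep set of $v$. Obtain $u$ from $v$ by subtracting a large constant from player $i$'s payoff whenever $s_i\notin X_i$. Then $Q(u)\subseteq X$.

Against beliefs on $X_j$, the best replies in $u$ are exactly the best replies in $v$ that lie in $X_i$. Since $Q(u)$ is a curb set of $u$, it is a prep set of $v$. Minimality gives $Q(u)=X$. The triples $(s_i,\infty,\infty)$ with $s_i\in X_i$ then form a transfer from $u$ to $v$, so $X\subseteq Q(v)$ by Theorem 2. Thus $Q(v)$ is a curb set that contains all minimal prep sets of $v$, and $Q^-(v)\subseteq Q(v)$. ∎

## References

Arieli, I. (2010). Rationalizability in continuous games. *Journal of Mathematical Economics* 46, 912–924.

Asheim, G. B., M. Voorneveld and J. W. Weibull (2016). Epistemically robust strategy subsets. *Games* 7(4), 37.

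Basu, K. and J. W. Weibull (1991). Strategy subsets closed under rational behavior. *Economics Letters* 36, 141–146.

Battigalli, P. and A. Friedenberg (2012). Forward induction reasoning revisited. *Theoretical Economics* 7, 57–98.

Battigalli, P. and M. Siniscalchi (1999). Hierarchies of conditional beliefs and interactive epistemology in dynamic games. *Journal of Economic Theory* 88, 188–230.

Battigalli, P. and M. Siniscalchi (2002). Strong belief and forward induction reasoning. *Journal of Economic Theory* 106, 356–391.

Battigalli, P. and P. Tebaldi (2019). Interactive epistemology in simple dynamic games with a continuum of strategies. *Economic Theory* 68, 737–763.

Bogachev, V. I. (2007). *Measure Theory*. Springer.

Brandenburger, A. (2003). On the existence of a "complete" possibility structure. In *Cognitive Processes and Economic Behaviour*. Routledge.

Brandenburger, A. and E. Dekel (1987). Rationalizability and correlated equilibria. *Econometrica* 55, 1391–1402.

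Catonini, E. and N. De Vito (2023). Cautious belief and iterated admissibility. arXiv:2305.15330.

De Vito, N. (2023). Complete conditional type structures. arXiv:2305.08940, version of November 2023.

Friedenberg, A. (2010). When do type structures contain all hierarchies of beliefs? *Games and Economic Behavior* 68, 108–129.

Friedenberg, A. and H. J. Keisler (2021). Iterated dominance revisited. *Economic Theory* 72, 377–421.

Heifetz, A. and D. Samet (1998). Topology-free typology of beliefs. *Journal of Economic Theory* 82, 324–341.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Keisler, H. J. and B. S. Lee (2023). Common assumption of rationality. Version of July 2023; earlier version MPRA Paper 34441.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 23–38.

Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52, 1029–1050.

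Voorneveld, M. (2004). Preparation. *Games and Economic Behavior* 48, 403–414.

Zoble, S. (2026). Determinacy and epistemic game theory. arXiv:2612.41107.
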